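# THE COST OF A UNIFORM BOUND IN MULTIVARIATE REGRESSION ON DISCRETIZED FUNCTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for least squares regression often require a uniformly bounded search set. We study what it costs to enforce such a bound τ in a finite-dimensional space when the regression function is bounded by one and has mixed Sobolev smoothness $s<1/2$. In two variables the best possible approximation exponent is $sr/(r+1-2s)$ with $r=\lfloor(\tau+1)/2\rfloor$. It stays below $s$, jumps at the odd integers, and is attained by sparse grids and hyperbolic crosses. In $m$ variables it has order $1/m$, up to a factor $\log m$. The bound therefore brings back the curse of dimensionality for every choice of spaces.

**Key words.** regression, M-boundedness, relative widths, mixed smoothness, sparse grids, curse of dimensionality

**AMS subject classifications.** 41A25, 41A29, 41A46, 41A63, 62G08

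## 1. Introduction

Bohn and Griebel [2] analyze regression from $n$ samples on sparse grids and hyperbolic crosses. For a regression function in $H^s_{\rm mix}$ they obtain, up to logarithms, the rate $n^{-2s/(1+2s)}$ if the search sets are uniformly bounded (M-boundedness), and $n^{-2s/(3+2s)}$ otherwise. Their search sets are balls of growing radius, so the bound has to be imposed. In section 4 of [2] they suggest discarding all functions whose maximum norm exceeds a constant $\tau$, chosen at least as large as that of the regression function.

Their estimate of the discretization error, however, concerns the set from which nothing has been discarded. This leads to our question: *can a bounded function be approximated at the usual rate by the bounded elements of the discretized space?*

In one variable and for $s\le1$, positive operators show that it can. For $s>1/2$, uniform convergence gives the same answer in any dimension, provided $\tau$ leaves some room. We treat $m\ge2$ variables and $0<s<1/2$, the part of the range of [2] in which jumps are allowed.

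Let $d_N$ be the smallest worst-case $L_2$ error with which the functions bounded by $1$ in a ball of $H^s_{\rm mix}$ can be approximated by the elements bounded by $\tau$ of an $N$-dimensional space. Without the bound $\tau$, this error is $N^{-s}$ up to logarithms. Our main result for $m=2$ is
$$d_N\asymp N^{-\frac{sr}{r+1-2s}}\qquad\text{for }2r-1<\tau<2r+1,\quad r=1,2,\dots$$
The same exponent holds at $\tau=2r-1$, and both spaces of [2] attain it. For fixed $m$, the loss in the exponent has order $\tau^{-1/(m-1)}$. For fixed $\tau$, the exponent lies between $s/m$ and $C\log m/m$, and for $\tau=1$ it has the exact order $1/m$.

The quantity $d_N$ is a relative width in the sense of Konovalov [10]. He found that a univariate Sobolev ball can lose its approximation order when the approximants must stay in the ball. In his example any fixed dilation of the ball restores the order; see Malykhin [11]. DeVore, Petrova, Siegel and Wojtaszczyk [5] show that a sufficiently large dilation does so for classical smoothness classes on Lipschitz domains. For our class no dilation suffices, even though only the maximum norm is constrained.

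A trade between a constant and an exponent is known for a different problem, the discretization of the maximum norm of hyperbolic cross polynomials. Kashin and Temlyakov [9] proved a lower bound there, and Dai and Prymak [4] an upper bound. The latter use the combination formula with large steps, which also enters our upper bounds. We know of no earlier work showing that $d_N$ loses a power of $N$.

Section 2 fixes the setting. Section 3 estimates the bias for arbitrary spaces, and section 4 adds the sampling error. Section 5 treats sparse grids and hyperbolic crosses and derives the regression rates. Section 6 lists consequences and open points.

## 2. Regression with a uniform bound

Fix $m\ge2$, $0<s<1/2$, $\tau\ge1$ and $R>0$. Constants in $\lesssim$ and $\asymp$ depend only on these numbers. Functions are real-valued and defined on $T=[0,1]^m$. Distances and inner products are those of $L_2(T)$, and $|\mathbf k|=k_1+\dots+k_m$.

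TABLE 1. *Notation.*

| Symbol | Meaning |
|---|---|
| $\mathcal F_R$ | functions with $\Vert f\Vert_{(s)}\le R$ and $\Vert f\Vert_\infty\le1$ |
| $V(\tau)$ | elements of the linear space $V$ with $\Vert g\Vert_\infty\le\tau$ |
| $e(V)$ | $\sup_{f\in\mathcal F_R}\operatorname{dist}(f,V(\tau))$ |
| $d_N=d_N(R)$ | infimum of $e(V)$ over all $V\subset L_2(T)$ with $\dim V\le N$ |

Let $E_k$ average over the dyadic intervals of length $2^{-k}$, and let $\Delta_k=E_k-E_{k-1}$ with $E_{-1}=0$. Their tensor products are $E_{\mathbf k}$ and $\Delta_{\mathbf k}$. Since $s<1/2$, the Haar norm
$$\|f\|_{(s)}^2=\sum_{\mathbf k\in\mathbb N_0^m}2^{2s|\mathbf k|}\|\Delta_{\mathbf k}f\|_2^2$$
is equivalent to the norm of $H^s_{\rm mix}$, periodic or not; see e.g. [7]. A *step function of level* $\mathbf l$ is an element $v$ of the range of $E_{\mathbf l}$. It satisfies
$$\|v\|_{(s)}\le2^{s|\mathbf l|}\|v\|_2.\tag{1}$$

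The data follow a probability measure $\rho$ on $T\times[-1,1]$ with Lebesgue marginal and regression function $f_\rho\in\mathcal F_R$. For the squared loss, the excess risk of $g$ is $\|g-f_\rho\|_2^2$. Hence $e(V)^2$ is the worst-case bias of the search set $V(\tau)$.

In [2] the search set is also intersected with a ball of radius $b=c(h)\|f_\rho\|_2$, where $c(h)$ is the Bernstein constant of the regularization norm. This does not change the bias. Indeed, the projection of $f_\rho$ onto the convex set $V(\tau)\ni0$ has $L_2$ norm at most $\|f_\rho\|_2$, so it lies in that ball. We omit the ball, which amounts to taking $b=c(h)\tau$.

For a family $F(\mathbf j)$, $\mathbf j\in\mathbb N_0^m$, let $\nabla F$ be its mixed backward difference, with $F=0$ at negative indices. Then $\sum_{\mathbf i\le\mathbf j}\nabla F(\mathbf i)=F(\mathbf j)$. The identity $\sum_{i\le k}(-1)^i\binom mi=(-1)^k\binom{m-1}k$ gives the classical combination formula
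$$\sum_{|\mathbf j|\le r}\nabla F(\mathbf j)=\sum_{k=0}^{r}(-1)^k\binom{m-1}{k}\sum_{|\mathbf j|=r-k}F(\mathbf j).\tag{2}$$
The moduli of the coefficients on the right add up to the Delannoy number
$$D_r=\sum_{k=0}^r\binom{m-1}k\binom{r-k+m-1}{m-1}.$$
These numbers increase from $D_0=1$ and grow like $r^{m-1}$. For $m=2$ we have $D_r=2r+1$. From now on, $r\ge1$, $\alpha$ and $\beta$ are defined by
$$D_{r-1}\le\tau<D_r,\qquad \alpha=\frac{sr}{r+1-2s},\qquad\beta=\frac{sr}{r+(m-1)(1-2s)}.$$
Thus $s/m\le\beta\le\alpha<s$, and $\alpha=\beta$ for $m=2$.

## 3. The bias

### 3.1. A lower bound for all search spaces

We first record how $d_N$ depends on the radius.

**LEMMA 1.** *Let $Q\subset T$ be a dyadic cube and $\dim V\le N$. There is an $f\in\mathcal F_{R|Q|^{1/2-s}}$, vanishing outside $Q$, with*
$$\|f-g\|_{L_2(Q)}\ge\tfrac12|Q|^{1/2}d_N(R)\qquad\text{for all }g\in V(\tau).$$
*Consequently $d_N(R)\gtrsim(R/R')^{1/(1-2s)}d_N(R')$, uniformly in $R'\ge R$.*

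*Proof.* Let $J$ transplant a function affinely from $T$ to $Q$ and extend it by zero. In one variable, with $|Q|=2^{-c}$, it maps the range of $\Delta_k$ into that of $\Delta_{k+c}$ for $k\ge1$, and constants into the range of $E_c$. Hence $\|Jf\|_{(s)}\le|Q|^{1/2-s}\|f\|_{(s)}$. By tensorization this holds in $m$ variables.

Restricting $V$ to $Q$ and pulling back gives a space $V'$ of dimension at most $N$, and carries $V(\tau)$ into $V'(\tau)$. Take $f=Jf'$, where $f'\in\mathcal F_R$ has distance at least $d_N(R)/2$ from $V'(\tau)$.

For the last claim, apply this with radius $R'$ and a largest cube satisfying $|Q|^{1/2-s}\le R/R'$. ∎

All our lower bounds use a random $f$ that is close to a function $p$ exceeding $\tau$ on a very small set. The next lemma shows that a good approximant from a small space must inherit this overshoot. The argument is related to the use of dual polynomials in lower bounds for approximate rank [13]. For a random function $u$ we write $\|u\|_*^2=\mathbb E\|u\|_2^2$.

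**LEMMA 2.** *Let $f,p,\zeta,\eta$ be random step functions on a finite probability space, let $\mu=\zeta+\eta$, and let $\gamma,\kappa>0$. Assume that*

(a) *$f\in\mathcal F_{R'}$;*

(b) *$\mu\ge0$, $\mathbb E\int\mu=1$, and $p\ge\tau+\gamma$ wherever $\mu>0$;*

(c) *$\mathbb E[p(\mathbf x)\eta(\mathbf x')]=0$ for all $\mathbf x,\mathbf x'$;*

(d) *$\mathbb E\langle v,\eta\rangle^2\le\kappa\|v\|_2^2$ for every fixed $v\in L_2(T)$.*

*Then*
$$d_N(R')\ge\frac{\gamma}{\|\zeta\|_*+\sqrt{\kappa N}}-\|f-p\|_*.$$

*Proof.* Let $\dim V\le N$, let $P$ be the orthogonal projection onto $V$, and let $g$ be the best approximation to $f$ from $V(\tau)$. Summing (d) over an orthonormal basis of $V$ gives $\|P\eta\|_*^2\le\kappa N$.

By (c), $\mathbb E\langle p,\eta\rangle=\mathbb E\langle p,P\eta\rangle=0$. Also $\langle g,\eta\rangle=\langle g,P\eta\rangle$. Therefore (b) yields
$$\gamma\le\mathbb E\langle p-g,\mu\rangle=\mathbb E\langle p-g,\zeta+P\eta\rangle\le\big(\|f-g\|_*+\|f-p\|_*\big)\big(\|\zeta\|_*+\sqrt{\kappa N}\big).$$
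By (a), $\|f-g\|_*$ is at most the worst-case error of $V(\tau)$ on $\mathcal F_{R'}$. ∎

**THEOREM 3.** *We have $d_N\gtrsim N^{-\alpha}$.*

*Proof.* Put $\sigma=(1-2s)/(2s)$, let $b$ be a large integer, and let $a=\lfloor\sigma b\rfloor$. We construct random sets $[0,1)=A_0\supset A_1\supset\dots\supset A_r$. To obtain $A_j$, cut each interval selected for $A_{j-1}$ into $2^a$ equal cells. Cut each cell into $2^b$ equal intervals and select one of them, uniformly and independently. Then $|A_j|=2^{-bj}$, and $1_{A_j}$ has level $(a+b)j$.

The densities $\mu_j=2^{bj}1_{A_j}$ form a martingale. Put $\delta_0=1$ and $\delta_j=\mu_j-\mu_{j-1}$. Given $A_{j-1}$, the number $\langle v,\mu_j\rangle$ is the mean of $2^{aj}$ independent variables, one for each cell. The second moment of each is at most the average of $v^2$ over its cell. Hence
$$\mathbb E\langle v,\delta_j\rangle^2\le2^{-aj}\,\mathbb E\langle v^2,\mu_{j-1}\rangle=2^{-aj}\|v\|_2^2,$$
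and the resulting bound also holds for $j=0$.

Take independent copies in the $m$ coordinates and form the products $A_{\mathbf j}$ and $\delta_{\mathbf j}$ for $\mathbf j\in\{0,\dots,r\}^m$. The kernel $\mathbb E[\delta_{\mathbf j}(\mathbf x)\delta_{\mathbf j}(\mathbf x')]$ is a tensor product, so
$$\mathbb E\langle v,\delta_{\mathbf j}\rangle^2\le2^{-a|\mathbf j|}\|v\|_2^2.\tag{3}$$
With $F(\mathbf j)=(-1)^{r-|\mathbf j|}$ and all indices in $\{0,\dots,r\}^m$, define
$$f=\sum_{\mathbf j}\nabla F(\mathbf j)1_{A_{\mathbf j}},\qquad p=\sum_{|\mathbf j|\le r}\nabla F(\mathbf j)1_{A_{\mathbf j}},\qquad\zeta=\sum_{|\mathbf j|\le r}\delta_{\mathbf j},\qquad\eta=\sum_{|\mathbf j|>r}\delta_{\mathbf j}.$$
We check the hypotheses of Lemma 2.

(a) We have $f(\mathbf x)=F(\mathbf j)=\pm1$, where $\mathbf j$ is the largest index with $\mathbf x\in A_{\mathbf j}$. Since $s(a+b)\le b/2$, inequality (1) gives $\|1_{A_{\mathbf j}}\|_{(s)}\le1$. So $R'\ge R$ can be chosen independently of $b$.

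(b) The function $\mu$ is the uniform density on $A_{(r,\dots,r)}$. There $p=D_r$ by (2), and we take $\gamma=D_r-\tau$.

(c) If $|\mathbf i|\le r<|\mathbf j|$, then $i_\nu<j_\nu$ for some $\nu$. The martingale property in this coordinate gives $\mathbb E[1_{A_{\mathbf i}}(\mathbf x)\delta_{\mathbf j}(\mathbf x')]=0$.

(d) By (3), we can take $\kappa\lesssim2^{-\sigma b(r+1)}$.

Moreover, $\|\zeta\|_*\lesssim2^{br/2}$ and $\|f-p\|_*\lesssim2^{-b(r+1)/2}$. Choose the least $b$ with $N\le2^{b(r+\sigma(r+1))}$. Then $\kappa N\lesssim2^{br}$, and for large $N$ Lemma 2 gives
$$d_N(R')\gtrsim2^{-br/2}\asymp N^{-\alpha}.$$
Lemma 1 transfers this to the radius $R$. Small $N$ are covered by monotonicity. ∎

### 3.2. The dependence on the dimension

The exponent $\alpha$ never falls below $s/(2-2s)$. In many variables, other choices in Lemma 2 give much stronger bounds.

**THEOREM 4.** *There is a constant $C_s$, depending only on $s$, such that*

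(i) *$d_N\gtrsim N^{-C_s\log(2\tau)(\log m)/m}$ for every $\tau\ge1$;*

(ii) *$d_N\gtrsim N^{-C_s/m}$ for $\tau=1$.*

*Proof.* We may assume that $N$ is large. Let $B=2^l$. In both parts we construct a random step function $p$ of level $(l,\dots,l)$ with $0\le p\lesssim1$. Put $u=(p-1)_+$. Let $f=p-u$ if $\|u\|_{(s)}\le1$, and $f=0$ otherwise. Then (a) holds for any $R'\ge1+\max\|p\|_{(s)}$. In either case $\|f-p\|_2\lesssim\|u\|_{(s)}$, so (1) gives
$$\|f-p\|_*\lesssim B^{sm}\|(p-1)_+\|_*.\tag{4}$$

To verify (d) we use the following observation. Suppose that $\mathbb E[\psi(\mathbf x)\psi(\mathbf x')]$ equals $c$ when the two points share their dyadic intervals of length $1/B$ in each of $\nu$ given coordinates, and vanishes otherwise. This is $cB^{-\nu}$ times the kernel of an orthogonal projection, so
$$\mathbb E\langle v,\psi\rangle^2\le cB^{-\nu}\|v\|_2^2.\tag{5}$$

*Part (i).* Let $\theta=(2s)^{1/4}$ and $w=\lceil\log_2m\rceil$, and let $k$ be the least integer with $\theta^{-k}>\tau$. We may assume that $m\ge2kw$ and $(\theta^2-2s)m>1$. Otherwise the claim follows from Theorem 3 once $C_s$ is large enough.

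For each tuple $\mathbf a\in\{1,\dots,m\}^w$, let $z_{\mathbf a}$ be a step function that depends only on the coordinates occurring in $\mathbf a$ and has level $l$ in each of them. The values of these functions on their cells are all independent. They equal $1$ with probability $\epsilon=B^{-\theta m^{1-w}}$ and $0$ otherwise. Put
$$Z=m^{-w}\sum_{\mathbf a}z_{\mathbf a},\qquad p=(Z/\theta)^k,\qquad\mu=\prod_{\mathbf a}\frac{z_{\mathbf a}}\epsilon=\sum_S\psi_S,\qquad\psi_S=\prod_{\mathbf a\in S}\Big(\frac{z_{\mathbf a}}\epsilon-1\Big),$$
where $S$ runs over all sets of tuples. Then (b) holds with $\gamma=\theta^{-k}-\tau$. Each monomial of $p$ involves at most $kw$ coordinates, so (1) allows $R'\asymp B^{skw}$.

Let $\nu=\nu(S)$ be the number of coordinates occurring in $S$. Since $|S|\le\nu^w$,
$$\mathbb E\,\psi_S(\mathbf x)^2\le\epsilon^{-|S|}\le B^{\theta m(\nu/m)^w}.$$
Let $\zeta$ collect the terms with $\nu\le m/2$, and $\eta$ the others. For the former the right side is at most $B$, so $\|\zeta\|_*\lesssim B^{1/2}$. For the latter it is at most $B^{\theta\nu}$. By independence (5) applies to $\psi_S$, and it gives $\kappa\lesssim B^{-(1-\theta)m/2}$.

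A set $S$ with $\nu>m/2\ge kw$ contains a tuple that is absent from any given monomial of $p$. This proves (c).

Finally, $p(\mathbf x)>1$ requires more than $\theta m^w$ of the $z_{\mathbf a}(\mathbf x)$ to equal $1$. By a union bound this has probability $\lesssim B^{-\theta^2m}$. So (4) gives $\|f-p\|_*=o(B^{-1/2})$.

Choose the least $B$ with $N\le B^{(1-\theta)m/2}$. Lemmas 2 and 1 yield
$$d_N\gtrsim B^{-\frac12-\frac{skw}{1-2s}}\asymp N^{-\frac{1+2skw/(1-2s)}{(1-\theta)m}}.$$
This proves (i), because $k\le1+\log\tau/\log(1/\theta)$.

*Part (ii).* Here a quadratic form forces many linear relations, an idea suggested by Behrend's construction [1]. Let $q$ be the largest integer with $q<(1-2s)m$. As before, we may assume $q\ge2$. On $\Sigma^m$, where $\Sigma=\{-B,\dots,B\}$, consider
$$\Phi(\xi)=\sum_{i=1}^{m-q}\Big(\sum_{j=0}^q(-1)^j\binom qj\xi_{i+j}\Big)^2.$$
Its values are integers between $0$ and $1/\gamma$, where $\gamma=(m4^qB^2)^{-1}$.

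Its zero set $\mathcal C$ consists of the vectors in $\Sigma^m$ that list the values at $1,\dots,m$ of a polynomial of degree less than $q$. Any $q$ coordinates determine an element of $\mathcal C$. Every such polynomial with integer coefficients of modulus at most $B/(qm^q)$ gives an element. Hence $|\mathcal C|\asymp B^q$.

Let $\Psi=|\Sigma|^m1_{\mathcal C}/|\mathcal C|$. Write $\Psi=\sum_W\Psi_W$, $W\subset\{1,\dots,m\}$, for its ANOVA decomposition under the uniform measure. Thus $\Psi_W$ depends only on $\xi_W$ and has mean zero in each of these variables. At most $|\Sigma|^{(q-|W|)_+}$ elements of $\mathcal C$ have a prescribed $\xi_W$, so
$$0\le\mathbb E[\Psi\mid\xi_W]\lesssim B^{(|W|-q)_+}.$$
This conditional expectation has mean one, and $\Psi_W$ is an orthogonal projection of it. Therefore
$$\mathbb E\,\Psi_W^2\lesssim B^{(|W|-q)_+}.\tag{6}$$

Now let $\xi_1,\dots,\xi_m$ be univariate step functions of level $l$ with independent uniform values in $\Sigma$. With $\xi(\mathbf x)=(\xi_1(x_1),\dots,\xi_m(x_m))$, put
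$$p=1+\gamma-\gamma\Phi(\xi),\qquad\zeta=\sum_{|W|\le q}\Psi_W(\xi),\qquad\eta=\sum_{|W|>q}\Psi_W(\xi).$$
Then (b) holds. The function $p$ is a combination of $1$ and the products $B^{-2}\xi_i\xi_j$ with bounded coefficients. This allows $R'\asymp B^{2s}$, and it gives (c) because $|W|>2$ in $\eta$.

By (6) and (5), $\|\zeta\|_*\lesssim1$ and $\kappa\lesssim B^{-q}$. Since $(p-1)_+=\gamma1_{\mathcal C}(\xi)$, inequality (4) gives
$$\|f-p\|_*\lesssim\gamma B^{sm+(q-m)/2}=o(\gamma).$$
Choose the least $B$ with $N\le B^q$. Lemmas 2 and 1 yield
$$d_N\gtrsim B^{-2-\frac{2s}{1-2s}}\asymp N^{-\frac{2-2s}{(1-2s)q}}.$$
As $q\ge(1-2s)m/2$, this proves (ii). ∎

### 3.3. An upper bound

For an integer $t\ge1$, put
$$S_t=\sum_{|\mathbf j|\le r-1}\nabla F(\mathbf j),\qquad F(\mathbf j)=E_{t(\mathbf j+\mathbf 1)}.$$
By (2), this operator has the form
$$S_t=\sum_{\mathbf l}c_{\mathbf l}E_{\mathbf l},\qquad c_{\mathbf l}\in\mathbb Z,\qquad\sum_{\mathbf l}|c_{\mathbf l}|=D_{r-1},\qquad|\mathbf l|\le(r+m-1)t.\tag{7}$$
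Each $\nabla F(\mathbf j)$ is the sum of the $\Delta_{\mathbf k}$ over a block of indices $\mathbf k\ge t\mathbf j$, and these blocks partition $\mathbb N_0^m$. So $S_t$ is a Haar projection that omits only levels with $|\mathbf k|\ge rt$. For $f\in\mathcal F_R$ we obtain
$$\|S_tf\|_\infty\le D_{r-1},\qquad\|f-S_tf\|_2\le R\,2^{-srt}.\tag{8}$$

We reduce the dimension with the theorem of Pajor and Tomczak-Jaegermann [12], a standard tool for widths in the maximum norm [14]. In its dual form it reads as follows. Let $u_1,\dots,u_K$ lie in a finite-dimensional normed space $X$, and let $G=\sum g_\nu u_\nu$ with independent standard Gaussians $g_\nu$. For each $N$ there is a subspace $V$ of dimension at most $N$ such that, with an absolute constant $C$,
$$\operatorname{dist}_X\Big(\sum c_\nu u_\nu,V\Big)\le CN^{-1/2}\big(\mathbb E\|G\|_X^2\big)^{1/2}\|c\|_{\ell_2}\qquad\text{for all }c.\tag{9}$$

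**THEOREM 5.** *If $\tau>D_{r-1}$, then $d_N\lesssim N^{-\beta}$. If $\tau=D_{r-1}$, then $d_N\lesssim N^{-\beta}\sqrt{\log(2N)}$.*

*Proof.* Let $N$ be large, and let $t$ be maximal with $2^{t(r+(m-1)(1-2s))}\le N$. Equip the range $X$ of $S_t$ with the norm $\max(\|v\|_2,t^{-1/2}\|v\|_\infty)$. Let $u_\nu$ be the Haar functions in $X$, normalized in $\|\cdot\|_{(s)}$.

Haar functions of one level have disjoint supports, and all occurring levels lie below one of the boundedly many $\mathbf l$ in (7). Summing geometric series gives
$$\mathbb E\,G(\mathbf x)^2=\sum_\nu u_\nu(\mathbf x)^2\lesssim2^{(1-2s)(r+m-1)t}.$$
Since $\|G\|_\infty$ is the largest modulus of at most $2^{mrt}$ Gaussian variables, $\mathbb E\|G\|_X^2$ obeys the same bound.

By (9), there is a space $V$ of dimension at most $N$ that contains, for every $f\in\mathcal F_R$, a function $g$ with
$$\|S_tf-g\|_2\lesssim2^{-srt},\qquad\|S_tf-g\|_\infty\lesssim\sqrt t\,2^{-srt}.$$
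Here $2^{-srt}\asymp N^{-\beta}$. If $\tau>D_{r-1}$, then $g\in V(\tau)$ for large $N$, and (8) finishes the proof. If $\tau=D_{r-1}$, multiply $g$ by $\tau/\max(\tau,\|g\|_\infty)$. This changes it by $O(\sqrt t\,2^{-srt})$. ∎

Theorems 3, 4 and 5 give all the statements about $d_N$ made in the introduction.

## 4. The sampling error

Let $V\subset C(T)$ have dimension $N$. Let $\hat g$ be a measurable choice of least squares minimizer over $V(\tau)$ for $n\ge2$ independent samples $(\mathbf x_i,y_i)$. Its worst-case risk over the measures of section 2 is
$$\mathcal R_n(V)=\sup_\rho\mathbb E\|\hat g-f_\rho\|_2^2.$$
To see that a finer discretization cannot compensate for the bias, we also need a lower bound that grows with the space.

**LEMMA 6.** *We have $e(V)^2\le\mathcal R_n(V)\lesssim e(V)^2+N\log n/n$. Suppose in addition that $V$ contains $K\le2n$ nonnegative functions $\varphi_j$ with sum $1$ and $\|\varphi_j\|_2^2\ge1/(3K)$. Then $\mathcal R_n(V)\gtrsim K^2/(Nn)$.*

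*Proof.* The first inequality holds because $\hat g\in V(\tau)$. For the second, note that $V(\tau)$ is compact and convex and that its residuals are bounded by $M=\tau+1$. By [3, Theorem 3.3], quoted as (33) in [2], the excess risk exceeds the bias by more than $\varepsilon$ with probability at most
$$\mathcal N\Big(V(\tau),\frac{\varepsilon}{12M}\Big)\exp\Big(-\frac{n\varepsilon}{300M^2}\Big).$$
The covering number $\mathcal N$ refers to the maximum norm and is at most $(1+24M\tau/\varepsilon)^N$. Integrating over $\varepsilon\ge CN\log n/n$ gives the upper bound.

For the last claim let the $y_i$ be symmetric random signs independent of the $\mathbf x_i$, so that $f_\rho=0$. Put $\ell(g)=n^{-1}\sum y_ig(\mathbf x_i)$ and $Z_j=\ell(\varphi_j)$. Then
$$\mathbb EZ_j^2=\frac{\|\varphi_j\|_2^2}n,\qquad\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2+\frac{\|\varphi_j\|_2^2}{n^3}\le9(\mathbb EZ_j^2)^2.$$
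Hölder's inequality gives $\sum_j\mathbb E|Z_j|\ge\vartheta$, where $\vartheta=(K/(27n))^{1/2}\le1$.

Compare the empirical risk of $\hat g$ with that of $\vartheta\sum\operatorname{sign}(Z_j)\varphi_j$, which is bounded by $\vartheta$. This shows $2\ell(\hat g)\ge2\vartheta\sum|Z_j|-\vartheta^2$. The squared norm of $\ell$ as a functional on $(V,\|\cdot\|_2)$ has expectation $N/n$. Hence
$$\vartheta^2\le2\,\mathbb E\,\ell(\hat g)\le2\sqrt{N/n}\,\big(\mathbb E\|\hat g\|_2^2\big)^{1/2},$$
which is the claim. ∎

## 5. Examples: sparse grids and hyperbolic crosses

Let $U_l$ be one of the following univariate spaces:

(S) the continuous piecewise linear functions with mesh width $2^{-l}$;

(F) the $1$-periodic trigonometric polynomials of degree at most $2^l$.

In case (F) we regard $[0,1]$ as a circle, and intervals are arcs. Put
$$V_L=\sum_{|\mathbf l|\le L}U_{l_1}\otimes\dots\otimes U_{l_m},\qquad\dim V_L\asymp2^LL^{m-1},\qquad L\ge1.$$
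The spaces of level $L$ in [2] lie between $V_L$ and $V_{L+m}$, so the results below apply to them as well.

### 5.1. Approximation without overshoot

The space in Theorem 5 is not explicit. For $m=2$ we can replace it by $V_L$, using a nonlinear construction that preserves the bound exactly. Its centering by midranges goes back to Diliberto and Straus [6].

**LEMMA 7.** *Let $m=2$, let $u$ be a step function with $|u|\le1$, and put $[u]=\sum_{\mathbf k}2^{|\mathbf k|/2}\|\Delta_{\mathbf k}u\|_2$. Then*
$$\operatorname{dist}(u,V_L(1))\lesssim L^22^{-L/2}([u]+1).$$

*Proof.* Let $\lambda=\lceil\log_2(2L)\rceil$. We construct $g\in V_{L+2\lambda}(1)$ with error $\lesssim L2^{-L/2}([u]+1)$. For large $L$, applying this with $L-2\lambda$ in place of $L$ gives the lemma. For bounded $L$ it is trivial.

*Step 1: random intervals.* For $0\le l\le L$ we choose a Markov kernel $P_l$ with three properties. It maps bounded functions into $U_{l+\lambda}$, it leaves every $U_k$ invariant, and it moves a point by more than $2^{-l}$ with probability at most $2\cdot4^{-L}$.

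In case (S), take nodal interpolation in $U_l$, viewed as a random jump to a neighboring node. In case (F), take convolution with the normalization of
$$\Big(\frac{\sin\pi2^lx}{2^l\sin\pi x}\Big)^{4L}.$$
This nonnegative polynomial has degree less than $2L2^l$ and equals $1$ at $0$, so its integral is at least $(4L2^l)^{-1}$. It is at most $16^{-L}$ for $2^{-l}\le|x|\le1/2$. The three properties follow.

Given $x$, put $X_{L+1}=x$ and draw $X_l$ from $P_l(X_{l+1},\cdot)$ for $l=L,\dots,0$. Let $I_0=[0,1]$. For $l\ge1$, let $I_l$ be the closed ball of radius $2^{1-l}$ about $X_l$ in the interval or circle if this ball lies in $I_{l-1}$, and let $I_l=I_{l-1}$ otherwise. These intervals are nested, and $I_l$ depends only on $X_0,\dots,X_l$. Given $y$, construct $Y_l$ and $J_l$ independently in the same way.

Call the outcome *good* if, in both chains, every jump $l$ has length at most $2^{-l}$. This fails with probability $\lesssim L4^{-L}$. For a good outcome every ball is accepted, and
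$$x\in I_l,\qquad y\in J_l,\qquad\operatorname{diam}I_l,\ \operatorname{diam}J_l\le2^{2-l}.\tag{10}$$

*Step 2: the approximant.* Let $c_l(y')$ and $\omega_l(y')$ be the center and the radius of the smallest interval containing the values $u(I_l,y')$. Put $c_{-1}=0$, $\omega_{-1}=1$ and $v_l=c_l-c_{l-1}$. These intervals of values are nested, so $|v_l|\le\omega_{l-1}-\omega_l$. Hence $\sum_{l=0}^L|v_l|\le1$ everywhere.

Let $G_l$ be the value of least modulus that $v_l$ takes on $J_{L-l}$, choosing the positive one in a tie. Evaluation at any point of $J_L$ shows that $\sum|G_l|\le1$. Define
$$g(x,y)=\mathbb E\sum_{l=0}^LG_l.$$
Then $|g|\le1$.

The variable $G_l$ depends only on $X_0,\dots,X_l$ and $Y_0,\dots,Y_{L-l}$. By the Markov property, its expectation is the image of a fixed bounded function under $(P_L\cdots P_l)\otimes(P_L\cdots P_{L-l})$. It therefore lies in $U_{l+\lambda}\otimes U_{L-l+\lambda}$. So $g\in V_{L+2\lambda}(1)$.

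*Step 3: the error.* Expand $u=\sum a_\phi\phi$ in tensor Haar functions of maximum norm one. The *vertices* of $\phi$ are the at most nine points whose coordinates are endpoints or midpoints of the sides of its support. For $A\subset T$ put
$$\Omega(A)=\sum_{\mathbf k}\max\{|a_\phi|:\phi\text{ has level }\mathbf k\text{ and a vertex in }A\},$$
with $\max\emptyset=0$.

A Haar function without a vertex in a closed rectangle $I\times J$ has vanishing mixed differences there. Haar functions of one level have disjoint supports. So every mixed difference of $u$ on $I\times J$ has modulus at most $4\Omega(I\times J)$. In the same way, differences in $x$ within $I$ are at most $2\Omega(I\times J_0)$, and differences in $y$ within $J$ are at most $2\Omega(I_0\times J)$.

The number $c_l(y)-c_l(y')$ lies between the minimum and the maximum of $u(\cdot,y)-u(\cdot,y')$ on $I_l$. For $l\ge1$ and $y,y'\in J_{L-l}$, it follows that
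$$|v_l(y)-v_l(y')|\le4\Omega(I_{l-1}\times J_{L-l}).$$
For $l=0$ the bound is $2\Omega(I_0\times J_L)$. For a good outcome we also have $|u(x,y)-c_L(y)|\le2\Omega(I_L\times J_0)$. Since $c_L=\sum v_l$, we obtain
$$\Big|u(x,y)-\sum_lG_l\Big|\le2\Omega(I_L\times J_0)+2\Omega(I_0\times J_L)+4\sum_{l=1}^L\Omega(I_{l-1}\times J_{L-l}).$$

By (10), each of these $L+2$ rectangles lies in a deterministic rectangle $A(x,y)$ of fixed shape, centered at $(x,y)$ and of area $\lesssim2^{-L}$. A given vertex belongs to $A(x,y)$ only for $(x,y)$ in a set of measure $\lesssim2^{-L}$. Bounding each squared maximum by the sum of squares gives
$$\|\Omega(A(\cdot))\|_2\lesssim2^{-L/2}\sum_{\mathbf k}\Big(\sum_{\phi\text{ of level }\mathbf k}a_\phi^2\Big)^{1/2}\le2^{-L/2}[u].$$
The outcomes that are not good contribute $O(L4^{-L})$ to $|u-g|$. ∎

### 5.2. Convergence rates

**Discretization error.** The loss occurs for a single regression function, and for $m=2$ it is exactly the loss found in Theorem 3.

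**THEOREM 8.** *In both cases (S) and (F) there are $f\in\mathcal F_R$ and $C>0$ such that*
$$\operatorname{dist}(f,V_L(\tau))\ge L^{-C}2^{-\alpha L}\qquad\text{for all large }L.$$
*The same holds with $\alpha$ replaced by the exponents of Theorem 4. If $m=2$, then $e(V_L)\lesssim L^22^{-\alpha L}$.*

*Proof.* Choose disjoint dyadic cubes $Q_L$, $L\ge L_0$, along the diagonal of $T$, with side lengths $\asymp L^{-2/(1-2s)}$. For large $L_0$ this is possible, and $\sum|Q_L|^{1/2-s}\le1$. Let $f_L$ be the function that Lemma 1 provides for $Q_L$ and $V_L$. Then $f=\sum f_L$ lies in $\mathcal F_R$. The lower bounds follow from Theorems 3 and 4 by measuring the error on $Q_L$ alone.

Now let $m=2$, $f\in\mathcal F_R$ and $t=\lfloor L/(r+1-2s)\rfloor$, where we may assume $t\ge1$. Each function $E_{\mathbf l}f$ in (7) is bounded by $1$. The Cauchy–Schwarz inequality gives $[E_{\mathbf l}f]\lesssim2^{(1/2-s)(r+1)t}$. By Lemma 7 there is a $g_{\mathbf l}\in V_L(1)$ with
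$$\|E_{\mathbf l}f-g_{\mathbf l}\|_2\lesssim L^22^{-L/2+(1/2-s)(r+1)t}\le L^22^{-srt}.$$
The function $\sum c_{\mathbf l}g_{\mathbf l}$ is bounded by $D_{r-1}\le\tau$. By (8), its distance from $f$ is $\lesssim L^22^{-srt}\asymp L^22^{-\alpha L}$. ∎

**Balancing the overall error.** We consider the levels with $2^L\le n$. For large $n$ they include all those allowed by the convergence condition (49) of [2].

**COROLLARY 9.** *Let $m=2$ and $r=\lfloor(\tau+1)/2\rfloor$. Up to powers of $\log n$, in both directions,*
$$\min_{2^L\le n}\mathcal R_n(V_L)\approx n^{-\frac{2s}{1+2s+(1-2s)/r}}.$$
*For every $m\ge2$ the minimum is, up to such powers, at least $n^{-2a/(1+2a)}$, where $a$ is $\alpha$ or an exponent from Theorem 4.*

*Proof.* Lemma 6 applies with $K\asymp2^L$. As the $\varphi_j$ we take functions of the first variable: the $2^L+1$ hat functions in case (S), and the $2^L$ equidistant translates of $(\sin\pi2^Lx/(2^L\sin\pi x))^2$ in case (F).

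Together with Theorems 3 and 4, this bounds $\mathcal R_n(V_L)$ from below by $2^{-2aL}+2^L/n$, up to logarithms. For $m=2$ and $a=\alpha$, Lemma 6 and Theorem 8 give the matching upper bound. The two terms balance at $2^L\approx n^{1/(1+2a)}$. ∎

For example, if $m=2$ and $1\le\tau<3$, the best rate is $n^{-s}$ instead of $n^{-2s/(1+2s)}$. For fixed $\tau$ and large $m$, the rate is slower even than the rate $n^{-2s/(3+2s)}$ that [2] obtains without M-boundedness.

## 6. Concluding remarks

For $s<1/2$, enforcing M-boundedness with a fixed constant cannot deliver the rate that [2] derives under this assumption. The loss lies in the bias and occurs for every linear space. Truncating an unconstrained least squares fit afterwards leaves the space and retains the rate $n^{-2s/(1+2s)}$ up to logarithms, by [8, Theorem 11.3].

The lower bounds of section 3 use only the inequality $g\le\tau$. Taking $\tau=1$, passing to $1-f$ and adding the constants to $V$, we obtain the same bounds for the approximation of nonnegative functions by nonnegative elements of a linear space.

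For $m\ge3$ we have found the order of the loss in $\tau$ and, up to a logarithm, the order of the exponent in $m$. Its exact value remains open, as does the question whether sparse grids attain it. We also do not know whether the factor $\log m$ in Theorem 4(i) or the factor $\sqrt{\log(2N)}$ in Theorem 5 is needed. All bounds are asymptotic in $N$, with constants that depend on $m$.
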